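\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{bm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{A Short Proof of Quantum Dimensionality Reduction by Linear Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Linear discriminant analysis (LDA) compresses $M$ labelled vectors from dimension $D$ to dimension $d$. Yu, Guo and Lin proposed a quantum algorithm that prepares the state of the compressed data in time polylogarithmic in $M$ and proportional to $\sqrt D$. We give a shorter algorithm with a complete proof, based on two observations. First, the columns of the compressed data matrix are the images of $d$ singular vectors under one fixed linear map, so no eigenvector register has to be erased. Second, a randomly drawn class that has produced one of these vectors once can be reused to produce it coherently. The algorithm meets the claimed runtime whenever the inequality on the retained weight used in the original analysis holds, and its cost is polylogarithmic in the inverse output error. That inequality fails for some data, and we show that no algorithm meets the claimed runtime without a condition of this kind.
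\end{abstract}

\maketitle

\section{Introduction}

High-dimensional data are usually compressed before they are classified. Principal component analysis (PCA) keeps the directions of largest variance. When the data carry labels, Fisher's linear discriminant analysis (LDA) \cite{Fisher} keeps instead the directions that best separate the classes. For $M$ vectors in $\mathbb R^D$, the standard algorithms for both take time polynomial in $M$ and $D$.

The first quantum algorithms for PCA \cite{LMR} and LDA \cite{CD} output these directions as quantum states. A subsequent quantum algorithm, however, needs the compressed data themselves. C.-H.~Yu et al.\ \cite{YGLW} addressed this for PCA. For LDA, K.~Yu, Guo and Lin \cite{YGL} stated that the amplitude encoding $\ket{\psi_Y}$ of the $d$-dimensional data can be prepared in time
\begin{equation}
\begin{split}
O\Big[&\mathrm{polylog}(MD)\Big(\big(d+\sqrt{D/d}\,\big)k_\lambda^{3.5}\epsilon_\lambda^{-3}\\
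&+\sqrt{D/d}\;k_\sigma^{4.5}\epsilon_\sigma^{-3}\Big)+\sqrt{Dd}\,\log\epsilon_\lambda^{-1}\Big],
\end{split}
\label{eq:claim}
\end{equation}
where $k_\lambda,k_\sigma$ are condition numbers and $\epsilon_\lambda,\epsilon_\sigma$ are phase estimation accuracies. Later work used block encodings for the LDA eigenproblem \cite{Liu}, for an exponential variant with digitally encoded output \cite{Li}, and for singular within-class scatter \cite{Ahammad}. We know of no other derivation of Eq.~(\ref{eq:claim}).

The algorithm of Ref.~\cite{YGL} transforms the state of the original data. It uses matrix square roots, a Hermitian chain product, density matrix exponentiation, an intermediate state, and two special circuits that index the eigenvectors and then erase them. Three of its steps cannot be taken over. Its Eq.~(18) treats the discriminant directions as orthonormal. Its erasure circuit compares two registers bit by bit although they hold superpositions. Its Eq.~(37), which says that the compression retains a fraction $d/D$ of the weight, fails for some data.

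In this paper we build $\ket{\psi_Y}$ column by column, which avoids all of these constructions. Apart from two general-purpose subroutines, the proof consists of a matrix identity and a union bound. The runtime contains a parameter $\theta$ that measures the weight lost in the compression, and it implies Eq.~(\ref{eq:claim}) whenever Eq.~(37) of Ref.~\cite{YGL} is true. Without any such condition Eq.~(\ref{eq:claim}) is false, as Appendix~\ref{app:lower} shows.

Several ingredients are borrowed. Fixing the signs of eigenvectors with an \emph{anchor} state is due to Ref.~\cite{YGLW}, where one random data point is assumed to overlap every principal component and the overlaps are then estimated. We take one anchor per vector, and need neither the assumption nor the estimates. Sampling rows by squared length comes from Ref.~\cite{FKV}. Working with factors of the scatter matrices is classical \cite{VL}, and related quantum uses appear in Refs.~\cite{KL,Ahammad}.

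Section~\ref{sec:lda} recalls LDA. Section~\ref{sec:alg} gives the algorithm and proves it correct. Section~\ref{sec:time} counts its cost, states the theorem and deduces Eq.~(\ref{eq:claim}). Section~\ref{sec:end} concludes.

\section{Review of Classical LDA}
\label{sec:lda}

Let $\mathbf x_1,\dots,\mathbf x_M\in\mathbb R^D$ have labels $c_i\in\{1,\dots,n\}$, class means $\bm\mu_c$ and overall mean $\bar{\bm o}$. Let $X$, $\bar X$ and $B$ be the matrices with rows $\mathbf x_i$, $\bm\mu_{c_i}$ and $\bb_c=\bm\mu_c-\bar{\bm o}$, respectively, and put $A=X-\bar X$. The within-class and between-class scatter matrices are
\begin{equation}
S_W=A^TA,\qquad S_B=B^TB .
\end{equation}
As in Ref.~\cite{YGL}, $S_W$ is invertible, while $S_B\neq0$ may be singular. The discriminant directions are real vectors $\om_1,\dots,\om_D$ with
\begin{equation}
S_B\om_j=\Lambda_jS_W\om_j,\qquad \om_j^TS_W\om_l=\delta_{jl},
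\label{eq:gep}
\end{equation}
and $\Lambda_1\ge\dots\ge\Lambda_D\ge0$. Thus $\sum_j\om_j\om_j^T=S_W^{-1}$. We write $\lambda_j=\Lambda_j/\sum_l\Lambda_l$ and $\lambda_{D+1}=0$. The compressed data and the target state are
\begin{equation}
Y=X(\om_1,\dots,\om_d),\quad
\ket{\psi_Y}=\frac{\sum_{i,j}y_{ij}\ket i\ket j}{\|Y\|_F}.
\end{equation}
LDA leaves the sign of each $\om_j$ free, and any choice is a valid output.

Averaging within classes is an orthogonal projection of $\mathbb R^M$ that takes $X\om_j$ to $\bar X\om_j$. The remainder $A\om_j$ is a unit vector, so
\begin{equation}
\|X\om_j\|^2=1+\|\bar X\om_j\|^2 .
\label{eq:pyth}
\end{equation}
Rescaling the data, or $B$ alone, changes neither $Y$ nor the $\lambda_j$. We therefore take $\|A\|_F=\|B\|_F=1$.

\section{Quantum Preparation of the Reduced Data}
\label{sec:alg}

We use the input model of Ref.~\cite{YGL} (its Sec.~III and Appendix~A): $X$, $\bar X$, $A$ and $B$ are held in quantum random access memory (QRAM) in the data structure of Ref.~\cite{KP}. For each of these matrices the Frobenius norm is known, and the normalized rows and the normalized vector of row norms can be prepared coherently in polylogarithmic time. We are also given numbers $\sigma,k_\sigma,k_\lambda,\epsilon_\lambda>0$ and $\theta\ge1$ such that:
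\begin{itemize}
\item[(H1)] the singular values of $A$ lie in $[\sigma,k_\sigma\sigma]$;
\item[(H2)] $\lambda_d\ge1/k_\lambda$, and $\lambda_j-\lambda_{j+1}\ge\epsilon_\lambda$ for $j\le d$;
\item[(H3)] $\sum_{j=1}^D\|\bar X\om_j\|^2\le\theta^2\|Y\|_F^2$.
\end{itemize}
Reference~\cite{YGL} uses (H1) in its Eqs.~(21) and (33). It uses (H2) when it cuts off the spectrum at $1/k_\lambda$ and recognizes each eigenvector by an $\epsilon_\lambda$-accurate eigenvalue. Condition (H3) only defines $\theta$, which we bound in Sec.~\ref{sec:time}. Since $\|A\|\le1$ and $\lambda_d\ge\epsilon_\lambda$, we may assume $\sigma\le1/2$, $k_\sigma\le1/\sigma$ and $k_\lambda\le1/\epsilon_\lambda$. Also $d\le k_\lambda$, because $d\lambda_d\le1$.

A circuit \emph{encodes} a matrix $H$ if $H$, padded with zeros, is its block with all ancillas in $\ket0$ at input and output. Two of the state preparations above encode $Z/\|Z\|_F$ for a stored matrix $Z$. Adjoints, products and convex combinations are encoded with one use of each circuit \cite{GSLW}. Given a circuit $U$ encoding $H$, we need two standard subroutines.

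(T1) \emph{Singular value transformation} \cite[Theorems 26 and 41]{GSLW}. Suppose that the nonzero singular values of $H$ are at least $h$, where $0<h\le1/2$. With $O(1/h)$ uses of $U^{\pm1}$ we can encode the matrix with the same singular vectors in which each nonzero singular value $s$ is replaced by $1$ (\emph{amplification}), or by $h/(2s)$ (\emph{inversion}).

(T2) \emph{Singular value estimation} \cite{KP,CGJ}. With $O(1/\Delta)$ uses of $U^{\pm1}$ we can perform a measurement whose POVM elements are functions of $HH^\dagger$, and which returns a number within $\Delta$ of $s$ on an eigenvector of $HH^\dagger$ with eigenvalue $s^2$. (This is phase estimation of a product of two reflections, whose eigenphases are $\pm2\arccos s$.)

The QRAM operations and both subroutines have an error $\eta$, in operator norm or, for (T2), in probability, and their costs carry a further factor $\mathrm{polylog}(1/\eta)$. We treat them as exact here and account for $\eta$ in Appendix~\ref{app:error}.

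\subsection{Basic Ideas}

\subsubsection{Express the target by singular vectors}

Put
\begin{equation}
R=\tfrac\sigma2AS_W^{-1},\qquad K=RB^T,\qquad \vv_j=A\om_j .
\end{equation}
Inversion applied to $A$ encodes $R$, and hence $K$. By Eq.~(\ref{eq:gep}) the $\vv_j$ are orthonormal, $R^T\vv_j=\frac\sigma2\om_j$, and
\begin{equation}
KK^T\vv_j=\tfrac\sigma2RS_B\om_j=\tfrac{\sigma^2}4\Lambda_j\vv_j .
\end{equation}
Extend them to an orthonormal basis of the whole register; $K^T$ vanishes on the added vectors. Then $\vv_j$ is a left singular vector of $K$ with singular value $s_j=\|K\|_F\sqrt{\lambda_j}$, where $s_j=0$ for $j>D$. The $D$ singular values of $R$ are at least $1/(2k_\sigma)$, so $\|K\|_F\ge1/(2k_\sigma)$. Hence (H2) gives, for $j\le d$,
\begin{equation}
s_j^2\ge\frac1{4k_\sigma^2k_\lambda},\qquad
s_j-s_{j+1}\ge\frac{\epsilon_\lambda}{4k_\sigma}=:5\Delta .
\label{eq:gap}
\end{equation}

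Now let $\alpha=1+2\|\bar X\|_F/\sigma$, and encode the convex combination
\begin{equation}
F=\frac1\alpha I+\frac{\alpha-1}\alpha\,\frac{\bar X}{\|\bar X\|_F}R^T .
\end{equation}
It takes $\vv_j$ to the $j$th column of $Y/\alpha$:
\begin{equation}
\alpha F\vv_j=A\om_j+\bar X\om_j=X\om_j .
\label{eq:column}
\end{equation}
So it suffices to prepare $\sum_{j\le d}\ket{\vv_j}\ket j$, up to normalization and the signs of the terms.

\subsubsection{Find an anchor for each singular vector}
\label{sec:anchor}

A \emph{trial} draws a class $c$ with probability $\|\bb_c\|^2$, prepares $\ket{\bb_c}=\bb_c/\|\bb_c\|$, runs the encoding of $R$ and measures its ancillas. If they are all zero, it applies (T2) for $K$ with accuracy $\Delta$, obtains an estimate $t$, and records $(c,t)$. We make $N$ independent trials, where
\begin{equation}
N=\lceil4k_\sigma^2k_\lambda\ln(100d)\rceil,\qquad \beta=(100Nd)^{-1/2}.
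\end{equation}

The measurement (T2) is diagonal in the basis $\{\vv_j\}$. For the analysis we may therefore measure in that basis first, which gives each record a hidden index $j$ with $|t-s_j|\le\Delta$. A trial yields class $c$ and index $j$ with probability
\begin{equation}
\|\bb_c\|^2\beta_{cj}^2,\qquad\text{where }\beta_{cj}=\bra{\vv_j}R\ket{\bb_c}\in\mathbb R .
\label{eq:prob}
\end{equation}
The sum of these probabilities over $c$ is $\|K^T\vv_j\|^2=s_j^2$. So the probability that some index $j\le d$ never occurs is at most $d\,e^{-Ns_d^2}\le0.01$. By Eq.~(\ref{eq:prob}) and $\sum_c\|\bb_c\|^2=1$, the probability that some record has $j\le d$ and $|\beta_{cj}|<\beta$ is at most $Nd\beta^2=0.01$. Assume from now on that neither event occurs.

Two estimates with the same index differ by at most $2\Delta$. By Eq.~(\ref{eq:gap}), an estimate with index $j\le d$ exceeds any estimate with a larger index by at least $3\Delta$. Select the record with the largest estimate, delete all records whose estimates are within $2\Delta$ of it, and do this $d$ times in all. The $j$th selected record $(a_j,t_j)$ then has index $j$, and so
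\begin{equation}
|\beta_{a_jj}|\ge\beta .
\label{eq:anchor}
\end{equation}
We call the class $a_j$ the anchor of $\vv_j$.

For the same reason, the test ``(T2) returns a number within $2\Delta$ of $t_j$'' accepts $\vv_j$ and rejects every other basis vector. Running (T2) coherently, flagging rejection in an ancilla and undoing (T2) therefore encodes $P_j=\ket{\vv_j}\bra{\vv_j}$.

\subsection{The Algorithm}

(1) \emph{Sample the anchors.} Make the $N$ trials and select $(a_j,t_j)$ for $j\le d$, as in Sec.~\ref{sec:anchor}.

(2) \emph{Prepare the singular vectors.} Controlled on $\ket j$, look up $(a_j,t_j)$, prepare $\ket{\bb_{a_j}}$, apply the encodings of $R$ and $P_j$, and undo the lookup. This encodes
\begin{equation}
\ket j\mapsto\beta_{a_jj}\ket{\vv_j}\ket j\qquad(j\le d).
\end{equation}
The number $\beta_{a_jj}$ is real, and we choose the sign of $\om_j$ that makes it positive. The $\beta_{a_jj}$ are then the singular values of this map. By Eq.~(\ref{eq:anchor}), amplification with $h=\beta$ encodes
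\begin{equation}
V:\ket j\mapsto\ket{\vv_j}\ket j .
\end{equation}

(3) \emph{Map them to the columns of $Y$.} Prepare $d^{-1/2}\sum_{j\le d}\ket j$, apply $V$, and apply $F$ to the first register. By Eq.~(\ref{eq:column}) this encodes the rank-one map
\begin{equation}
\ket0\mapsto q\ket{\psi_Y},\qquad q=\frac{\|Y\|_F}{\alpha\sqrt d}.
\end{equation}
Amplify it, using the lower bound (\ref{eq:q}) on $q$. The resulting circuit prepares $\ket{\psi_Y}$ with all ancillas in $\ket0$.

\section{Runtime Analysis}
\label{sec:time}

Time counts gates and QRAM calls. The notation $\Ot$ hides factors polylogarithmic in $MD\theta/(\sigma\epsilon_\lambda\epsilon)$, where $\epsilon$ is the output error.

We first bound $q$. By (H1) and (H3),
\begin{equation}
\frac{\|\bar X\|_F^2}{(k_\sigma\sigma)^2}\le\mathrm{tr}\,\bar XS_W^{-1}\bar X^T
=\sum_{j=1}^D\|\bar X\om_j\|^2\le\theta^2\|Y\|_F^2 .
\end{equation}
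Equation~(\ref{eq:pyth}) gives $\|Y\|_F\ge1$. Hence $\alpha\le3k_\sigma\theta\|Y\|_F$, that is,
\begin{equation}
q\ge1/(3k_\sigma\theta\sqrt d).
\label{eq:q}
\end{equation}

The encodings of $R$, $K$ and $F$ cost $\Ot(1/\sigma)$. One estimation therefore costs $\Ot(C)$, where $C=k_\sigma/(\sigma\epsilon_\lambda)$. This also covers a lookup, since $d\le1/\epsilon_\lambda$. Step (1) makes at most $N$ estimations, the circuit $V$ makes $\Ot(1/\beta)$, and step (3) uses $V$ and $F$ a total of $\Ot(k_\sigma\theta\sqrt d)$ times. Table~\ref{tab} lists the costs. Adding them and using $d\le k_\lambda$ proves the following.

\begin{table}
\caption{\label{tab}Cost of the three steps, with $C=k_\sigma/(\sigma\epsilon_\lambda)$.}
\begin{ruledtabular}
\begin{tabular}{lc}
Step & Time\\ \hline
(1) & $\Ot(k_\sigma^2k_\lambda C)$\\
(2), one use of $V$ & $\Ot(k_\sigma\sqrt{dk_\lambda}\,C)$\\
(3), with all uses of $V$ & $\Ot(\theta k_\sigma^2d\sqrt{k_\lambda}\,C)$
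\end{tabular}
\end{ruledtabular}
\end{table}

\medskip
\noindent\textbf{Theorem.} \emph{Assume (H1)--(H3), and let $0<\epsilon<1$. With probability at least $0.9$, the algorithm prepares a state within distance $\epsilon$ of $\ket{\psi_Y}$, for some choice of the signs of $\om_1,\dots,\om_d$. Its runtime is}
\begin{equation}
\Ot\!\left(\theta\cdot\frac{k_\lambda^{3/2}}{\epsilon_\lambda}\cdot\frac{k_\sigma^3}{\sigma}\right).
\label{eq:main}
\end{equation}

Any constant success probability below $1$ is obtained by enlarging the constant $100$. The theorem has two consequences.

\emph{The runtime of Ref.~\cite{YGL}.} Equation~(37) of that paper reads
\begin{equation}
\|Y\|_F^2\ge\frac dD\sum_{j=1}^D\|X\om_j\|^2 .
\label{eq:37}
\end{equation}
When it holds, Eq.~(\ref{eq:pyth}) allows $\theta=\sqrt{D/d}$. The parameter $\epsilon_\sigma$ is the additive accuracy with which that paper resolves the singular values of $A$, so $\epsilon_\sigma=O(\sigma)$. Bound the hidden logarithms of $1/(\sigma\epsilon_\lambda)$ by $O((\sigma\epsilon_\lambda)^{-1/4})$. Young's inequality $xy\le x^{7/3}+y^{7/4}$ and $k_\sigma\le1/\sigma$ give
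\begin{equation}
\frac{k_\lambda^{3/2}}{\epsilon_\lambda^{5/4}}\cdot\frac{k_\sigma^3}{\sigma^{5/4}}
\le\frac{k_\lambda^{7/2}}{\epsilon_\lambda^{35/12}}+\frac{k_\sigma^{21/4}}{\sigma^{35/16}}
\le\frac{k_\lambda^{3.5}}{\epsilon_\lambda^{3}}+\frac{k_\sigma^{4.5}}{\sigma^{3}} .
\end{equation}
So Eq.~(\ref{eq:main}) is within Eq.~(\ref{eq:claim}), even for $\epsilon=1/\mathrm{poly}(MD)$.

Reference~\cite{YGL} also permits regularizing $S_W$ by changing the rows of $A$. In that case take $F=XR^T/\|X\|_F$ and $\alpha=2\|X\|_F/\sigma$. Again $\alpha F\vv_j=X\om_j$, and Eq.~(\ref{eq:37}) gives $\alpha\le2k_\sigma\sqrt{D/d}\,\|Y\|_F$. The same runtime follows.

\emph{Centered data.} Here Eq.~(\ref{eq:37}) need not be assumed. Let $\bar{\bm o}=0$, let the class sizes $M_c$ differ by a factor of at most $r$, and let $\sum_{j\le d}\lambda_j\ge\mathcal S$. (Reference~\cite{YGL} chooses $d$ so that $\mathcal S\approx1$.) We have $\|\bar X\om_j\|^2=\sum_cM_c(\bm\mu_c^T\om_j)^2$, and the same sum without the weights $M_c$ is proportional to $\lambda_j$. Hence
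\begin{equation}
\sum_{j=1}^D\|\bar X\om_j\|^2\le\frac r{\mathcal S}\sum_{j=1}^d\|\bar X\om_j\|^2\le\frac r{\mathcal S}\|Y\|_F^2 ,
\end{equation}
and we may take $\theta=\sqrt{r/\mathcal S}$. Moreover $1=\|A\|_F^2\le D(k_\sigma\sigma)^2$. For bounded $r/\mathcal S$ the runtime is therefore
\begin{equation}
\Ot\big(\sqrt D\,k_\sigma^4k_\lambda^{3/2}/\epsilon_\lambda\big).
\end{equation}
This makes the advertised $\sqrt D$ scaling explicit. In Eq.~(\ref{eq:claim}), by contrast, the accuracy $\epsilon_\sigma=O(\sigma)=O(D^{-1/2})$ hides further powers of $D$.

\section{Conclusions}
\label{sec:end}

The state of the LDA-compressed data can be prepared by sampling one anchor for each direction, amplifying the anchors into singular vectors, and applying one linear map. The index $j$ is present from the start, so nothing has to be erased. The cost is polylogarithmic in $M$ and $1/\epsilon$, it does not grow with the number of classes, and its linear dependence on $\theta$ is optimal. We claim no separation from classical algorithms with sampling access to the data, which are known for related forms of discriminant analysis \cite{Chia}.

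\appendix

\section{CONTROL OF THE ERRORS}
\label{app:error}

Suppose that $U$ has at least one ancilla qubit and encodes $H'$, where $\|H'-H\|\le\eta$ and $\|H\|\le1$. Then $U$ is within $O(\sqrt\eta)$ of a unitary that encodes $H$ exactly. Indeed, by polar decomposition the first block column of $U$ is
\begin{equation}
\begin{pmatrix}H'\\ J\sqrt{I-H'^\dagger H'}\end{pmatrix}
\end{equation}
for an isometry $J$. Replacing $H'$ by $H$ keeps these columns orthonormal. It moves the block by at most $\eta+\sqrt{2\eta}$, because $\|\sqrt P-\sqrt Q\|\le\|P-Q\|^{1/2}$ for $P,Q\succeq0$. Now project the remaining block of columns onto the orthogonal complement of the new ones, and round its singular values to $1$. Each of these operations moves that block by $O(\sqrt\eta)$, and the result is the required unitary.

Make this replacement, in the analysis only, from the inside out: first for the QRAM operations, then for $R$, the controlled $P_j$, $V$, and the final amplification. At each stage the inputs of the subroutine are already exact, so its guarantee applies. For $P_j$, the encoded matrix is diagonal in $\{\vv_l\}$ with entries within $\eta$ of those of $P_j$. We arrive at the exact algorithm of Sec.~\ref{sec:alg}, except that some estimate in step (1) may be inaccurate, which has probability at most $N\eta$.

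If the real algorithm has $G$ operations, the replacements change the distribution of the records, and the output state for given good records, by $O(G\sqrt\eta)$. Here $G=G_0\,\mathrm{polylog}(1/\eta)$ with $G_0$ independent of $\eta$. Taking $\eta$ to be a small constant times $(\epsilon/G_0)^3$ gives output error at most $\epsilon$ and adds at most $0.01$ to the failure probability $0.02$ of Sec.~\ref{sec:anchor}.

\section{PROOF THAT THE FACTOR $\theta$ IS NECESSARY}
\label{app:lower}

This appendix is not used in the proof of the theorem. Let $m\ge4$ be a power of two, and let $z\in\{\pm1\}^m$ have mean $\bar z\in\{0,2/m\}$. Deciding which value $\bar z$ takes requires $\Omega(m)$ quantum queries to $z$ \cite{NW}. Take $D=n=2$, $d=1$ and the $M=4m$ points
\begin{equation}
(u,2m)+w\,(1,z_t),\qquad t\le m,\quad u,w\in\{\pm1\},
\end{equation}
with class $u$. List the four points of each $t$ consecutively. The data structure holds matrix entries and sums of their squares along binary trees. In $X$, $\bar X$ and $A$, the sum over such a group of four rows does not depend on $z$, and neither does $B$. So every memory cell depends on at most one $z_t$, and a QRAM call costs $O(1)$ queries to $z$.

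Before normalization,
\begin{equation}
S_W=M\begin{pmatrix}1&\bar z\\ \bar z&1\end{pmatrix},\qquad
S_B=\begin{pmatrix}2&0\\0&0\end{pmatrix}.
\end{equation}
Thus (H1) and (H2) hold with $\sigma=1/2$, $k_\sigma=2$ and $k_\lambda=\epsilon_\lambda=1$. The left side of (H3) is at most $2(1+4m^2)$, so $\theta=M$ is valid. For $\bar z=0$ the retained fraction in Eq.~(\ref{eq:37}) is $2/(4m^2+3)$, far below $d/D=1/2$.

Since $\om_1\propto(1,-\bar z)^T$, the entries of $Y$ are proportional to
\begin{equation}
u+w(1-\bar zz_t)-2m\bar z .
\end{equation}
These numbers have variance $2-\bar z^2$ and mean $0$ or $-4$. The overlap of $\ket{\psi_Y}$ with the uniform superposition is therefore $0$ in the first case and at least $4/\sqrt{18}>0.94$ in modulus in the second.

Suppose that an algorithm prepares $\ket{\psi_Y}$ to distance $0.1$ with probability $0.9$. Projecting its output onto the uniform superposition succeeds with probability at most $0.11$ in the first case and at least $0.6$ in the second. A constant number of runs then determines $\bar z$, so the algorithm makes $\Omega(M)=\Omega(\theta)$ QRAM calls. For these data, with any constant accuracies, Eq.~(\ref{eq:claim}) would be $\mathrm{polylog}(M)$.

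\end{document}
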